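# Polynomial rates for learning separated nonparametric components of Student-$t$ location–scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the components of a finite mixture are Gaussian location mixtures over disjoint intervals, no estimator recovers them at a polynomial rate. We show that this obstruction disappears for the Student $t$ kernel with any finite degrees of freedom. On the real line, let each component be an arbitrary location–scale mixture, with parameters in known, disjoint, bounded rectangles. The components are then identifiable however small the gaps are. The minimax rate for the $k$th weight is $n^{-\omega_k/2+o(1)}$, where $\omega_k\in(0,1)$ is the mountain-pass height of a harmonic measure. If its scales may reach zero, a component can be any distribution on its own interval, and the minimax $L_1$ rate for a $\beta$-Hölder component is $n^{-\min\{\beta/(2\beta+1),\,\omega_k/2\}+o(1)}$. Thus the missing labels cost nothing in rate when $\omega_k>2\beta/(2\beta+1)$. If the scales are bounded away from zero, the posterior under a mixture of Dirichlet process mixtures attains the exponent $\omega_k/2$, even when the common degrees of freedom are unknown. For such scales we also obtain polynomial rates, without sharp exponents, for unknown well-separated intervals and for multivariate mixtures whose regions can be separated by successive projections.

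## 1 Introduction

A finite mixture model describes a heterogeneous population through its subpopulations. When these do not follow a parametric law, one would like to leave their distributions free and still recover them from unlabeled data. This is possible under structure such as conditionally independent coordinates (Hall and Zhou, 2003) or a shared symmetric shape (Bordes et al., 2006). A different approach lets each component be an infinite mixture of kernels and requires the mixing measures to have separated supports (Aragam et al., 2020; Aragam and Yang, 2023).

Zhang et al. (2025) turned this approach into a practical Bayesian method, the mixture of Dirichlet process mixtures (MDPM). Their method uses Gaussian location–scale mixtures, separated in location or in scale, and has a multivariate version. Their contraction theorem for the components is much narrower. It treats two univariate components with one known scale and known, widely separated intervals, and gives the rate $n^{-c/\log\log n}$. This order cannot be improved (Tai and Aragam, 2023). T. Nguyen et al. (2026) proved that it is also the minimax order for masses of separated blocks in any fixed dimension. When the scales vary, the heat equation makes the mixing measure non-identifiable (Le et al., 2026; Nguyen and Nguyen, 2026). Under separation in location even the weights are lost, as a short computation in Section 6 shows.

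This leaves a basic question. Can separation identify overlapping location–scale components, allow them to be as rough as the densities of classical nonparametric theory, and still give polynomial rates?

In this paper we show that it can, once the normal kernel is replaced by a Student $t$ kernel. This is the usual kernel of robust mixture modeling (Peel and McLachlan, 2000), and its bivariate form is the King profile used for astronomical sources (Jones et al., 2015). For univariate mixtures with known rectangular parameter regions, we determine the minimax exponents for any number of components and any gaps. We also find the amount of separation beyond which a Hölder component is estimated as fast as from labeled data. For scales bounded away from zero, the MDPM posterior attains the optimal exponent. To our knowledge, these are the first sharp polynomial exponents for separated nonparametric location–scale components.

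The reason for the change is that the Student kernel, as a function of its parameters, solves an elliptic equation (Weinstein, 1953; Caffarelli and Silvestre, 2007; see McCullagh, 1996, for the Cauchy case). The mixing measure is a source for this equation, the observed law is its flux through the boundary, and a weight is a flux through a curve enclosing one region. Our potential is the elliptic counterpart of the heat potential of Nguyen and Nguyen (2026). We continue it from the boundary with the Bers–Vekua similarity principle (Vekua, 1962); see Alessandrini et al. (2009) for such stability estimates. The role of a critical level curve is familiar from approximation by bounded analytic functions (Walsh, 1960), and the lower bound uses the modulus of continuity of Donoho and Liu (1991).

Section 2 collects background. Sections 3–5 describe the model, the prior and the multivariate setting. Section 6 gives identifiability in quantitative form, and Section 7 gives the rates. Proofs are in the appendices.

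## 2 Preliminaries

**Mixture models.** We write a mixture as $F=\sum_{k=1}^K w_kF_k$, with densities $f,f_k$ when they exist. For a signed measure $D$, let $\|D\|$ be its total variation norm, which is the $L_1$ norm for densities. Let $\|D\|_*$ be the supremum of $|D(B)|$ over half-spaces $B$. On the line, $\|F-F'\|_*$ is the Kolmogorov distance. Constants $c,C>0$ may change from line to line.

**Location–scale mixtures of Student kernels.** Let $\mathbb H=\{z=u+iy:y>0\}$ and fix $\nu>0$. For $z\in\mathbb H$, let $T_z$ be the law with density
$$t_z(x)=c_\nu\,y^{\nu}\,|x-z|^{-\nu-1},\qquad x\in\mathbb R .$$
This is the Student law with $\nu$ degrees of freedom, location $u$ and conventional scale $y/\sqrt\nu$. For real $z$, put $T_z=\delta_z$. For a signed measure $\mu$ on $\overline{\mathbb H}$, put $T\mu=\int T_z\,d\mu(z)$.

Differentiation shows that $z\mapsto t_z(x)$ solves
$$\mathcal L\phi:=\operatorname{div}(y^{1-\nu}\nabla\phi)=0\quad\text{in }\mathbb H,\tag{1}$$
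and that $|\nabla_z t_z(x)|\le Ct_z(x)/y$. Hence for $h\in C_c(\mathbb R)$ the function $\phi_h(z)=\int h\,dT_z$ also solves (1). It is continuous on $\overline{\mathbb H}$, equals $h$ on $\mathbb R$ and vanishes at infinity. On compact subsets of $\mathbb H$ we freely use the maximum principle, interior gradient estimates and Harnack's inequality for (1) (Gilbarg and Trudinger, 2001).

**Harmonic measure.** For a closed set $B\subset\overline{\mathbb H}$, let $\omega_B(z)$ be the probability that planar Brownian motion, started at $z$ and stopped on reaching $\mathbb R$, never touches $B$. Our sets $B$ are finite unions of disjoint rectangles, possibly together with the exterior of a large disc. For these, $\omega_B$ is harmonic on $\mathbb H\setminus B$, continuous on $\mathbb H$ and lower semicontinuous on $\overline{\mathbb H}$. It equals $0$ on $B$ and $1$ on $\mathbb R\setminus B$. It tends to $1$ at infinity if $B$ is bounded.

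We also use the two-constants theorem (Ransford, 1995). If a holomorphic function is bounded by $M$ in a domain, and by $\epsilon\le M$ on a boundary set of harmonic measure $\theta$ seen from $z$, then its modulus at $z$ is at most $\epsilon^\theta M^{1-\theta}$.

## 3 Problem and modeling assumptions

We observe $X_1,\dots,X_n$ i.i.d. from $F=TH$, where $H$ is a probability measure. We consider two univariate settings.

**(S1)** $H$ is supported in $E=E_1\cup\dots\cup E_K$, where $K\ge2$ and the $E_k=I_k\times S_k\subset\overline{\mathbb H}$ are known, disjoint, compact rectangles with nonempty interior.

**(S2)** Setting (S1) holds and $E\subset\mathbb H$, so the scales are bounded away from zero.

Write $\mu_k$ for the restriction of a measure $\mu$ to $E_k$. The weights and components are $w_k=H(E_k)$ and $F_k=TH_k/w_k$.

The rectangles may be separated in location, or in scale as in a spike-and-slab model. If $0\in S_k$, then $F_k$ can be any distribution on $I_k$, or any mixture of such a distribution with kernels whose tails cover the other components. The following number measures separation.

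**Definition 3.1.** Let $\omega=\omega_E$. The *separation exponent* of the $k$th region is
$$\omega_k=\inf_\gamma\ \max_{z\in\gamma}\omega(z),$$
where $\gamma$ ranges over paths in $\mathbb H$ from $E_k$ to $E\setminus E_k$.

We have $\omega_k<1$ because $\omega<1$ on $\mathbb H$. We have $\omega_k>0$ because every such path crosses the boundary of a small neighborhood of $E_k$, where $\omega$ is bounded below. In the coordinates $(u,y)$, the exponent does not depend on $\nu$.

*Example.* Let $K=2$, and let the regions lie in half-discs of radius $r$ with real centers at distance $d>2r$. The probability of touching a half-disc from $z$ is $2/\pi$ times the angle that its diameter subtends at $z$. On the vertical line midway between the centers, this angle is at most $\arcsin(2r/d)$. Therefore
$$\omega_1=\omega_2\ge 1-\frac4\pi\arcsin\frac{2r}{d}.\tag{2}$$

## 4 Mixture of Dirichlet process mixtures

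We use the hierarchical prior of Zhang et al. (2025) with Student kernels. True values carry the subscript $0$.

**(A1)** The weights have a Dirichlet distribution truncated to $\{\min_kw_k\ge\underline w\}$, where $0<\underline w<\min_kw_{k0}$.

**(A2)** Each $H_k/w_k$ is a Dirichlet process. Its base measure is supported on $E_k$ and has a density bounded below there.

**(A3)** Either $\nu=\nu_0$ is known, or $\nu$ has a density that is supported and bounded below on a compact interval of $(0,\infty)$ containing $\nu_0$. The weights, the Dirichlet processes and $\nu$ are independent.

Since $T_z$ is the law of $u+yZ/\sqrt W$ with independent $Z\sim N(0,1)$ and $W\sim\chi^2_\nu$, the kernel is normal given one latent variable per observation. The conditional conjugacy of the atom updates is therefore retained. Unknown regions are covered by a further layer.

**(A4)** The regions are $I_k\times S$ for a fixed compact interval $S\subset(0,\infty)$, and both $K$ and the intervals are random. For fixed $d'>d>0$, the true system of intervals and every system drawn by the prior lie in a fixed bounded set, have lengths at most $d$, and have gaps at least $d'$. With positive probability, $K=K_0$ and the intervals contain the true ones. Given the intervals, (A1)–(A3) hold with fixed concentration parameters and uniform lower bounds.

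## 5 Multivariate distributions

For $u\in\mathbb R^m$, $m\geq2$, and positive definite $\Sigma$, let $T_{(u,\Sigma)}$ be the law of $u+\Sigma^{1/2}Z/\sqrt W$, where now $Z\sim N(0,I_m)$. Say that two groups of parameter regions are *split by a direction* $e\ne0$ if the values of $e^\top u$ on the two groups lie in disjoint intervals, or the values of $e^\top\Sigma e$ do.

**(S3)** $H$ is supported in known compact convex sets $E_1,\dots,E_K$ of pairs $(u,\Sigma)$, each with nonempty interior. The family can be divided into two groups split by a direction, each group can be divided again in this way, and so on down to single regions.

For $K=2$ this includes any two disjoint convex bodies of locations, with the scale matrix ranging over all matrices whose eigenvalues lie in a fixed compact interval of $(0,\infty)$. The prior is again given by (A1)–(A3).

## 6 Identifiability

The mixing measure is not identifiable, since a point mass inside a region can be spread over a surrounding curve without changing $F$ (Appendix C). The components are identifiable, and they depend on $F$ in a Hölder continuous way.

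**Theorem 6.1.** *Assume (S1), and fix $k$ and $0<b<\omega_k$. There are a constant $C$ and a function $\chi\in C_c^\infty(\mathbb R)$, with $0\le\chi\le1$ and $\chi=\mathbf 1_{E_k}$ on $E\cap\mathbb R$, such that every signed measure $\mu$ on $E$ with $\|\mu\|\le2$ satisfies*
$$\|T\mu_k-\chi\,T\mu\|\le C\|T\mu\|_*^{\,b},\qquad|\mu(E_k)|\le C\|T\mu\|_*^{\,b}.\tag{3}$$
*If $E_k\subset\mathbb H$, one can take $\chi=0$. In particular, $F$ determines each $w_kF_k$.*

With $\mu=H-H'$, the theorem splits the error in a component into two parts. One is the error in the mixture near $I_k$, which enters without loss. The other is controlled by the Kolmogorov distance, which is estimable at rate $n^{-1/2}$ however rough $F$ is.

**Theorem 6.2.** *Assume (S3). There are $b,C>0$ such that $\max_k\|T\mu_k\|\le C\|T\mu\|_*^{\,b}$ for every signed measure $\mu$ on $\bigcup_kE_k$ with $\|\mu\|\le2$.*

*Remark.* For contrast, Tychonoff's classical solution of the heat equation shows that Theorem 6.1 fails for the normal kernel. Let $I_1<0<I_2$ be location intervals with a common interval $S$ of variances $s$. Take a nonzero $g\ge0$ supported in $S$ with $|g^{(j)}|\le C^{j+1}(j!)^{3/2}$. Then
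$$v(u,s)=\sum_{j\ge0}\frac{(-2)^jg^{(j)}(s)\,u^{2j+1}}{(2j+1)!}$$
solves $v_s+\frac12v_{uu}=0$. Let $\zeta(u)$ be smooth, equal to $1$ on the gap and supported in the convex hull of $I_1\cup I_2$. The signed density $(\partial_s+\frac12\partial_u^2)(\zeta v)$ is supported in $(I_1\cup I_2)\times S$, and its normal mixture vanishes by integration by parts. Its mass on $I_1\times S$ is $\frac12\int g>0$. Its normalized positive and negative parts thus give the same mixture with different weights.

## 7 Minimax and posterior contraction rates

### 7.1 Minimax rates for weights and component densities

Here $\nu$ is known. Let $\mathbb P_n$ be the empirical measure, and let $\widehat H$ minimize $\|TH-\mathbb P_n\|_*$ over probability measures on $E$. The criterion is lower semicontinuous on a weakly compact set, so a measurable minimizer exists. Put $\widehat w_k=\widehat H(E_k)$.

**Theorem 7.1.** *Assume (S1), and let $0<b<\omega_k<b'<1$.*

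*(i) $\sup_H\mathbb E_H|\widehat w_k-w_k|\le Cn^{-b/2}$.*

*(ii) For every $H_0$ that charges the interior of each region, there are probability measures $H^{(n)}$ on $E$ and $c>0$ such that*
$$\inf_{\widetilde w}\ \max_{H\in\{H_0,H^{(n)}\}}\mathbb E_H|\widetilde w-w_k|\ge cn^{-b'/2}.$$

*Hence the minimax risk for $w_k$ is $n^{-\omega_k/2+o(1)}$.*

Fix $\beta>0$ and $0<\underline w<1/K$. Let $\mathcal H_\beta(M)$ consist of those $H$ for which every $w_j\ge\underline w$ and every $F_j$ has a density with $C^\beta(\mathbb R)$ norm at most $M$. Define
$$R_{n,k}=\inf_{\widehat f_k}\ \sup_{H\in\mathcal H_\beta(M)}\mathbb E_H\|\widehat f_k-f_k\|_1 .$$

**Theorem 7.2.** *Assume (S1), let $M$ be sufficiently large, and let $0<b<\omega_k<b'<1$. If $0\notin S_k$, then $cn^{-b'/2}\le R_{n,k}\le Cn^{-b/2}$. If $0\in S_k$, then*
$$c\left(n^{-\frac{\beta}{2\beta+1}}+n^{-b'/2}\right)\le R_{n,k}\le C\left(n^{-\frac{\beta}{2\beta+1}}+n^{-b/2}\right).$$

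*Remark.* Suppose $0\in S_k$. If $\omega_k>2\beta/(2\beta+1)$, then $R_{n,k}\asymp n^{-\beta/(2\beta+1)}$, which is the minimax rate with observed labels. If $\omega_k<2\beta/(2\beta+1)$, the missing labels cost a power of $n$. In example (2), $d\ge8r$ gives $\omega_k>0.67$, so Lipschitz components are learned at the labeled rate $n^{-1/3}$.

### 7.2 Posterior contraction of component densities

Put $\ell_k=|w_k-w_{k0}|+\|f_k-f_{k0}\|_1$, and let $\Pi_n$ be the posterior given $X_1,\dots,X_n$. The limits below are in probability under the true mixture, which is assumed to belong to the stated setting.

**Theorem 7.3.**

*(i) Under (S2) and (A1)–(A3), $\Pi_n(\ell_k>n^{-b/2})\to0$ for every $k$ and every $b<\omega_k$.*

*(ii) Under (S3) and (A1)–(A3), $\Pi_n(\max_k\ell_k>n^{-c})\to0$ for some $c>0$.*

*(iii) If the truth satisfies (S2) with unknown regions and (A4) holds, then $\Pi_n(K=K_0,\ \max_k\ell_k\le n^{-c})\to1$ for some $c>0$. Here components are numbered from left to right.*

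By Theorems 7.1 and 7.2, the exponent in (i) is the minimax exponent for known $\nu$. The prior uses no tuning that depends on $n$ or $\omega_k$.

## 8 Conclusions

With a Student kernel, separation of the parameter regions identifies nonparametric location–scale components and makes them learnable at polynomial rates. On the line, one conformally invariant number gives the exact price of the missing labels. We have not determined the sharp exponents in Theorem 7.3(ii) and (iii). For scales reaching zero, the optimal estimator given here is not Bayesian, and we do not know whether the MDPM posterior matches it.

## Appendix A. Proofs for Section 6: Theorem 6.1

### A.1 Technical lemmas

The first lemma explains why ordinary harmonic measure governs (1) for every $\nu$.

**Lemma A.1.** *Let $\Omega$ be open with compact closure in $\mathbb H$. Let $\psi$ be a real solution of (1) near $\overline\Omega$, and let $\varphi$ be harmonic in $\Omega$ and continuous on $\overline\Omega$. If $|\nabla\psi|\le e^\varphi$ on $\partial\Omega$, then $|\nabla\psi|\le Ce^{\varphi}$ in $\Omega$, with $C$ depending only on $\Omega$ and $\nu$.*

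*Proof.* Put $P=(\psi_u-i\psi_y)/2$. By (1), $\bar\partial P=\Delta\psi/4=(\nu-1)\psi_y/(4y)$. Hence $\bar\partial P=qP$ for a measurable $q$ with $|q|\le|\nu-1|/(2y)$.

The Cauchy transform $s=(q\mathbf 1_\Omega)*(\pi z)^{-1}$ is continuous, lies in $W^{1,p}_{\rm loc}$ for all finite $p$, and satisfies $\bar\partial s=q$ in $\Omega$. It is bounded in terms of $\Omega$ and $\nu$. By Weyl's lemma, $Pe^{-s}$ is holomorphic in $\Omega$. Apply the maximum principle to $\log|Pe^{-s}|-\varphi$. ∎

Put $a=(\nu+1)/2$ and
$$g_a(U)=\frac1{4\pi}\int_0^1\{\xi(1-\xi)\}^{a-1}(\xi+U)^{-a}\,d\xi .$$
The function $z\mapsto g_a(|z-z'|^2/(4yy'))$ is the resolvent kernel of the hyperbolic plane. It satisfies $(\Delta-a(a-1)y^{-2})g_a=-\delta_{z'}$, and $g_a(U)=(4\pi)^{-1}\log(1/U)+O(1)$ as $U\to0$ (Iwaniec, 2002, Chapter 1). Since
$$\mathcal L(y^{a-1}g)=y^{1-a}\big(\Delta g-a(a-1)y^{-2}g\big),$$
the symmetric kernel $G=(yy')^{a-1}g_a$ satisfies $\mathcal L G(\cdot,z')=-\delta_{z'}$. Explicitly,
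$$G(z,z')=\frac{4^{a-1}}{\pi}(yy')^\nu\int_0^1\frac{\{\xi(1-\xi)\}^{a-1}\,d\xi}{(|z-z'|^2+4\xi yy')^{a}}.\tag{4}$$
It vanishes for real $z'\ne z$, and
$$G\le\frac{C(yy')^\nu}{|z-z'|^{\nu+1}}\ \text{ always},\qquad G\le Cy'^{\,\nu-1}\log\frac{y'}{|z-z'|}\ \text{ if }|z-z'|\le \frac{y'}2.\tag{5}$$

For the rest of this appendix, $\mu$ is a signed measure on $E$ with $\|\mu\|\le2$ and $\|T\mu\|_*\le\epsilon$, where $0<\epsilon\le1$. This suffices, since (3) is trivial when $\|T\mu\|_*>1$. Constants do not depend on $\mu$ or $\epsilon$. Define
$$\psi(z)=\int G(z,z')\,d\mu(z'),$$
which solves (1) in $\mathbb H\setminus E$.

**Lemma A.2.** *Let $\Gamma\subset\mathbb R\setminus E$ be compact and let $\eta\in(0,1)$. There are $y_1,C>0$ such that $|\psi(u+iy)|\le Cy^\nu\epsilon^{1-\eta}$ for $u\in\Gamma$ and $0<y\le y_1$.*

*Proof.* By (4), $V=\psi/y^\nu$ extends holomorphically in $(u,y)$ to a polydisc of fixed radius about each point of $\Gamma\times\{0\}$, with a uniform bound. Moreover, $V_0(u)=V(u,0)$ is a positive constant times the density of $T\mu$ at $u$.

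Therefore the distribution function of $T\mu$ extends holomorphically and boundedly to a disc of fixed radius about each $u\in\Gamma$. Its modulus is at most $\epsilon$ on the real diameter. By the two-constants theorem in the two half-discs, it is at most $C\epsilon^{1-\eta}$ on a smaller disc whose radius depends on $\eta$. Cauchy's estimates give $\rho>0$ with
$$|V_0^{(j)}(u)|\le C\epsilon^{1-\eta}\,j!\,\rho^{-j},\qquad u\in\Gamma,\ j\ge0.\tag{6}$$

Equation (1) for $\psi$ reads $\Delta V+(1+\nu)V_y/y=0$. Writing $V=\sum_jV_j(u)y^j$, we get $V_1=0$ and $(j+2)(j+2+\nu)V_{j+2}=-V_j''$. So the odd coefficients vanish and $|V_{2j}|\le|V_0^{(2j)}|/(2j)!$. For small $y$, summing with (6) proves the lemma. ∎

### A.2 Completing the proof of Theorem 6.1

Choose $b<b_1<b_2<\omega_k$ and $\eta>0$ with $(1-\eta)b_1\ge b$.

*Step 1: a cutoff.* The set $Z=\{z\in\overline{\mathbb H}:\omega\le b_1\}$ is compact and meets $\mathbb R$ only in $E$. Let $O$ be the component of $\{z\in\mathbb H:\omega<b_2\}$ containing $E_k\cap\mathbb H$. By Definition 3.1, it misses the other regions. Put $A=E_k\cup(O\cap Z)$.

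We claim that $\mathbf 1_A$ is locally constant on $Z$. This is clear except at a corner of some $E_j$ lying on $\mathbb R$. Near such a corner and outside $E_j$, we have $\omega=2\vartheta/\pi+o(1)$, where $\vartheta$ is the angle from the vertical side. Indeed, the difference is bounded and harmonic in a quarter-disc and vanishes on both straight sides. Hence nearby points of $Z\setminus E_j$ are joined to $E_j$ by circular arcs in $\{\omega<b_2\}$, which proves the claim.

Thus $A$ and $Z\setminus A$ are disjoint compact sets. Choose $\chi\in C_c^\infty(\mathbb C)$ with $0\le\chi\le1$, equal to $1$ near $A$ and to $0$ near $Z\setminus A$. Its restriction to $\mathbb R$ is the function in the theorem. If $E_k\subset\mathbb H$, then $A\subset\mathbb H$ and we take $\chi$ supported in $\mathbb H$. On the compact set $Q=\overline{\mathbb H}\cap\operatorname{supp}\nabla\chi$ we have $\omega>b_1$.

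*Step 2: the potential is small on $Q$.* Let $E^\delta$ be the union of $\{|z|\ge1/\delta\}$ and the rectangles enlarged by $\delta$ on each side, intersected with $\overline{\mathbb H}$. Put $\omega^\delta=\omega_{E^\delta}$. A stopped Brownian path is compact, so $\omega^\delta\uparrow\omega$ as $\delta\downarrow0$. By lower semicontinuity and compactness, we can fix a small $\delta$ with $\omega^\delta>b_1$ on $Q$.

Apply Lemma A.2 to $\Gamma=\{u:|u|\le2/\delta,\ \operatorname{dist}(u,E)\ge\delta/2\}$. Set $y_0=\min(y_1/2,\delta/8)$ and $\Omega=\{y>y_0\}\setminus E^\delta$. The boundary of $\Omega$ has two parts.

- On the part in $E^\delta$, we have $\omega^\delta=0$ and $|\nabla\psi|\le C$.
- On the part in $\{y=y_0\}$, Lemma A.2 and the interior gradient estimate give $|\nabla\psi|\le C\epsilon^{1-\eta}$.

Lemma A.1 with $\varphi=\log C+(1-\eta)\omega^\delta\log\epsilon$ gives
$$|\nabla\psi|\le C\epsilon^{(1-\eta)\omega^\delta}\quad\text{in }\Omega .$$

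By the maximum principle, no component of $\{z\in\mathbb H:\omega^\delta>b_1\}$ is contained in $\{y>y_0\}$. So every point of $Q\cap\{y\ge y_0\}$ is joined to the line $y=y_0$ by a path in $\{\omega^\delta>b_1,\ y\ge y_0\}$. By compactness, the paths can be chosen with bounded length. Integrating $\nabla\psi$ along them, and using Lemma A.2 for $y\le y_0$, we obtain
$$|\psi|\le Cy^\nu\epsilon^{b}\quad\text{on }Q\cap\mathbb H.\tag{7}$$

*Step 3: recovering the component.* Let $h\in C_c(\mathbb R)$ with $|h|\le1$, and put $v=\chi\phi_h-\phi_{\chi h}$. Then
$$\int h\,d(T\mu_k-\chi T\mu)=\int v\,d\mu .$$
The function $v$ is continuous on $\overline{\mathbb H}$ and vanishes on $\mathbb R$ and at infinity. The function $R=\mathcal Lv=\mathcal L(\chi\phi_h)$ vanishes outside $Q$. Since $|\phi_h|\le1$ and $|\nabla\phi_h|\le C/y$, we have $|R|\le Cy^{-\nu}$.

Put $GR(z')=\int G(z,z')R(z)\,du\,dy$. By (5), $GR(z')=O(1/|z'|)$ at infinity, and for $y'\le1$,
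$$|GR(z')|\le Cy'+Cy'^{\,\nu}\Big(1+\int_{y'/2}^1r^{-\nu}\,dr\Big),$$
which tends to $0$ with $y'$. So $v+GR$ solves (1) and vanishes on $\mathbb R$ and at infinity. The maximum principle gives $v=-GR$. By Fubini's theorem and (7),
$$\Big|\int v\,d\mu\Big|=\Big|\int_Q\psi R\,du\,dy\Big|\le C\epsilon^b .$$
Taking the supremum over $h$ proves the first bound in (3). The second follows from the first, because $|\int\chi\,dT\mu|\le\epsilon\int_{\mathbb R}|\chi'|$. Identifiability is the case $\mu=H-H'$ with $\epsilon\downarrow0$. ∎

## Appendix B. Proofs for Section 6: Theorem 6.2

Let $\|T\mu\|_*\le\epsilon\le1$. Let $e$ be the direction of the first split, and let $\mu_A$ be the restriction of $\mu$ to one of its two groups. It suffices to prove $\|T\mu_A\|\le C\epsilon^{c}$, because the argument can then be repeated with $\mu_A$ in place of $\mu$.

The image of $T_{(u,\Sigma)}$ under $x\mapsto v^\top x$ is $T_z$ with $z=v^\top u+i(v^\top\Sigma v)^{1/2}$. Take $|e|=1$. For all $v$ in a small real ball $B$ about $e$, the two groups are mapped into two fixed disjoint rectangles in $\mathbb H$. Theorem 6.1 with $\chi=0$ shows that the characteristic function $\Psi$ of $T\mu_A$ satisfies
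$$|\Psi(\lambda v)|\le C\epsilon^{c},\qquad v\in B,\ \lambda>0 .$$

We also have
$$\Psi(\lambda v)=\int e^{i\lambda v^\top u}\;\mathbb E\exp\{-\lambda^2v^\top\Sigma v/(2W)\}\,d\mu_A(u,\Sigma).$$
Consider $N=\{v\in\mathbb C^m:\frac12<|\operatorname{Re}v|<2,\ |\operatorname{Im}v|<\delta\}$. For all small $\delta$, we have $\operatorname{Re}(v^\top\Sigma v)\ge c_1$ on $N$, with $c_1>0$ independent of $\delta$. The expectation is then at most $e^{-c_1\lambda/2}+\Pr(W>\lambda)\le Ce^{-c_2\lambda}$ in modulus. After decreasing $\delta$, the function $v\mapsto\Psi(\lambda v)$ is holomorphic on $N$ and bounded by $Ce^{-c_2\lambda/2}$.

There is $\theta\in(0,1)$ such that every bounded holomorphic $g$ on $N$ satisfies
$$\sup_{v\in\mathbb R^m,\,|v|=1}|g(v)|\le(\sup_B|g|)^\theta(\sup_N|g|)^{1-\theta}.$$
To see this, apply the two-constants theorem in a slit disc on each complexified real line through the center of a small real ball. This transfers the bound to the real ball of twice the radius. Finitely many such steps cover the sphere, which is connected because $m\ge2$.

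Thus $|\Psi(t)|\le C\epsilon^{c}e^{-c|t|}$ on $\mathbb R^m$, and the density of $T\mu_A$ is bounded by $C\epsilon^c$. Its absolute mass outside the ball of radius $r$ is at most $Cr^{-\nu}$. Hence $\|T\mu_A\|\le C(r^m\epsilon^c+r^{-\nu})$, and optimizing over $r$ completes the proof. ∎

## Appendix C. Proofs for Section 7.1: Theorems 7.1 and 7.2

In the next lemma, $T_i$ is the kernel at the point $z=i$.

**Lemma C.1.** *Let $\omega_k<b'<1$. There are a compact set $E'\subset\operatorname{int}E$ and $c,C>0$ such that, for every $\epsilon\in(0,1]$, some signed measure $\mu$ on $E'$ satisfies*
$$\|\mu\|\le2,\qquad\mu(E)=0,\qquad|T\mu|\le C\epsilon\,T_i,\qquad\mu(E_k)\ge c\,\epsilon^{b'}.$$

*Proof.* Choose $b_1\in(\omega_k,b')$ and put $\tau=b_1/b'\in(b_1,1)$. There is a polygonal path $\gamma\subset\mathbb H$, from the interior of $E_k$ to the interior of another region, on which $\omega<b_1$.

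Shrink each rectangle about its center by the factor $1-\delta$ to get $E''$, and by the factor $1-\delta/2$ to get $E'$. A Brownian path started in $\mathbb H$ that touches $E$ almost surely enters $\operatorname{int}E$ before reaching $\mathbb R$. So $\omega'':=\omega_{E''}$ decreases to $\omega$ on $\mathbb H$ as $\delta\downarrow0$. By Dini's theorem, we can fix $\delta$ so that $\omega''<b_1$ on $\gamma$ and the endpoints of $\gamma$ lie in $E''$.

Define a seminorm on the real space $C(E')$ by
$$p(\varphi)=\inf_{h\in C_c(\mathbb R)}\Big\{\sup_{E'}|\varphi-\phi_h|+\epsilon\int|h|\,dT_i\Big\}.$$
Fix $h$, and let $q$ be the value in braces for $\varphi=\mathbf 1_{E_k}$. Constants solve (1), so the interior gradient estimate gives $|\nabla\phi_h|\le Cq$ on $E''$. On the compact set $\{\omega''=\tau\}\subset\mathbb H$ we have $|\nabla_zt_z|\le Ct_i$, so $|\nabla\phi_h|\le Cq/\epsilon$ there. Lemma A.1 gives
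$$|\nabla\phi_h|\le Cq\,\epsilon^{-\omega''/\tau}\quad\text{on }\{0<\omega''<\tau\}.$$
Integrating along $\gamma$ yields $1-2q\le Cq\epsilon^{-b'}$. Hence $p(\mathbf 1_{E_k})\ge c\epsilon^{b'}$.

By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $E'$ satisfies $\mu(E_k)=p(\mathbf 1_{E_k})$ and $|\int\varphi\,d\mu|\le p(\varphi)$ for all $\varphi$. Since $p(\varphi)\le\sup|\varphi|$, we have $\|\mu\|\le1$. Since $p(\phi_h)\le\epsilon\int|h|\,dT_i$, we have $|T\mu|\le\epsilon T_i$, and so $|\mu(E)|\le\epsilon$. Finally, subtract $\mu(E)\delta_{z_*}$ for a fixed $z_*\in E'\setminus E_k$. ∎

*Proof of Theorem 7.1.* (i) We have $\|T\widehat H-TH\|_*\le2\|\mathbb P_n-TH\|_*$, whose expectation is at most $Cn^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Apply Theorem 6.1 to $\widehat H-H$, and use Jensen's inequality.

(ii) Take $\mu$ from Lemma C.1 with $\epsilon=n^{-1/2}$. Choose closed rectangles $B_j\supset E'\cap E_j$ with $H_0(B_j)>0$, and open rectangles $O_j\supset B_j$ with $\overline{O_j}\subset\operatorname{int}E_j$. For $z\in B_j$, let $\lambda_z$ be the probability measure on $\partial O_j$ that represents the value at $z$ of the solution of the Dirichlet problem for (1).

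Since $z\mapsto t_z(x)$ solves (1), we have $T\lambda_z=T_z$. Harnack's inequality gives $\lambda_z\le C\lambda_{z'}$ for $z,z'\in B_j$. With $B=\bigcup_jB_j$, it follows that
$$H^{(n)}=H_0|_{E\setminus B}+\int_B\lambda_z\,dH_0(z)+c_0\int\lambda_z\,d\mu(z)$$
is a probability measure on $E$ for every sufficiently small $c_0>0$, uniformly in $n$. Its weighted components are
$$w_j^{(n)}F_j^{(n)}=w_{j0}F_{j0}+c_0T\mu_j .\tag{8}$$

Because $TH_0\ge cT_i$, the chi-square divergence of $TH^{(n)}$ from $TH_0$ is at most $C/n$. The $k$th weights differ by at least $cn^{-b'/2}$. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. ∎

*Proof of Theorem 7.2.* For the upper bound, take $\chi$ from Theorem 6.1. The mixture density $f$ lies in a $C^\beta$ ball, and $\chi$ has compact support. So a kernel estimator $\widetilde f$ satisfies $\mathbb E\int\chi|\widetilde f-f|\le Cn^{-\beta/(2\beta+1)}$ (Tsybakov, 2009, Theorem 1.1). Define
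$$\widehat g_k=T\widehat H_k-\chi\,T\widehat H+\chi\widetilde f,\qquad\widehat f_k=\widehat g_k/\max(\widehat w_k,\underline w).$$
The singular parts cancel because $\chi=\mathbf 1_{E_k}$ on $E\cap\mathbb R$, so $\widehat g_k$ is an integrable function. With $\mu=\widehat H-H$,
$$\widehat g_k-w_kf_k=(T\mu_k-\chi T\mu)+\chi(\widetilde f-f).$$
The first term has expected norm at most $Cn^{-b/2}$, as in Theorem 7.1(i). The second is absent if $0\notin S_k$. Since
$$\|\widehat f_k-f_k\|_1\le\big(\|\widehat g_k-w_kf_k\|_1+|\widehat w_k-w_k|\big)/\underline w,$$
the upper bounds follow.

For the lower bound, apply construction (8), with the same $\mu$, to two base points of the form $H_0=K^{-1}\sum_j\delta_{z_j}$. Here the $z_j$ are fixed interior points, and the two base points have different $k$th atoms $z_k\ne z_k'$. Each derivative of the density of $T\mu_j$ is bounded uniformly in $n$. So, if $M$ exceeds the $C^\beta$ norms of the base components and $c_0$ is small, all four measures belong to $\mathcal H_\beta(M)$. By (8),
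$$w_k^{(n)}\big(F_k^{(n)}-F_{k0}\big)=c_0\big(T\mu_k-\mu(E_k)F_{k0}\big).$$
For at least one of the two base points, the right side has norm at least $c_0\mu(E_k)\|T_{z_k}-T_{z_k'}\|/2\ge cn^{-b'/2}$. The two-point bound gives $R_{n,k}\ge cn^{-b'/2}$.

If $0\in S_k$, fix the weights and the other components, and let $f_k$ range over the densities in the $C^\beta$ ball that are supported in $I_k$. A sample from the mixture can be simulated from $n$ draws from $f_k$. For large $M$, the minimax $L_1$ risk in that direct problem is at least $cn^{-\beta/(2\beta+1)}$ (Bretagnolle and Huber, 1979). This gives the remaining term. ∎

## Appendix D. Proofs for Section 7.2: Theorem 7.3

In this appendix all parameters lie in a fixed compact set of nondegenerate kernels, and $\nu$ lies in a fixed compact interval. We write $T^\nu$ to show the degrees of freedom. Affine invariance and differentiation in $\nu$ give
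$$\|T^\nu H-T^{\nu'}H\|\le C|\nu-\nu'|.\tag{9}$$

**Lemma D.1.** *For every $\eta\in(0,1)$ there is $C$ such that $|\nu-\nu'|\le C\|T^\nu H-T^{\nu'}H'\|_*^{1-\eta}$ for all probability measures $H,H'$.*

*Proof.* By projecting, we may assume $m=1$. Let $\epsilon$ be the distance on the right. Let $g_1(s)$ and $g_2(s)$ be the two densities evaluated at $x=1/s$. For a fixed small $s_0$ and $0<s\le s_0$,
$$g_1=s^{\nu+1}A_1,\qquad A_1(s)=c_\nu\int y^\nu\{(1-sz)(1-s\bar z)\}^{-(\nu+1)/2}\,dH(z),$$
and similarly $g_2=s^{\nu'+1}A_2$. The functions $A_1,A_2$ are holomorphic and uniformly bounded on $|s|\le2s_0$, and $A_1(0),A_2(0)\ge c$. Their Wronskian identity is
$$g_1g_2'-g_1'g_2=s^{\nu+\nu'+1}B,\qquad B=(\nu'-\nu)A_1A_2+s(A_1A_2'-A_1'A_2).$$

For fixed $\delta>0$, the argument giving (6) shows that $g_1-g_2$ and its derivative are $O(\epsilon^{1-\eta/2})$ on $[\delta,s_0]$. The same bound then holds for $B$ on this interval. In the disc $|s|<s_0$ slit along $[\delta,s_0]$, the harmonic measure of the slit seen from $0$ tends to $1$ as $\delta\to0$. For small $\delta$, the two-constants theorem gives $|B(0)|\le C\epsilon^{1-\eta}$. Finally, $|B(0)|\ge c|\nu-\nu'|$. ∎

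**Lemma D.2.** *In each case of Theorem 7.3, the set $U_n=\{\|f-f_0\|_1\le n^{-2}\}$ has prior probability at least $\exp\{-(\log n)^C\}$ for large $n$.*

*Proof.* We use the moment matching of Ghosal and van der Vaart (2001). For complex parameters near a real parameter, the quadratic $1+(x-u)^\top\Sigma^{-1}(x-u)$ has relative change at most $1/2$, uniformly in $x$. So the kernel is an analytic function of its parameter with values in $L_1$. We can therefore partition $E_k$ into a fixed number of cells, on each of which a Taylor polynomial of degree $C\log n$ approximates the kernel within $n^{-3}$ in $L_1$.

By Carathéodory's theorem, some measure on $E_k$ with $N\le(\log n)^C$ atoms matches the corresponding moments of the true $k$th mixing distribution, cell by cell. Its mixture is within $2n^{-3}$ of $f_{k0}$. Write its weights in stick-breaking form, with sticks $v_1,\dots,v_N=1$.

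Require the first $N$ sticks and atoms of each Dirichlet process to lie within $n^{-4}$ of these values. Require the same of the weights and of $\nu$, relative to their true values. There are at most $(\log n)^C$ independent requirements. Each has probability at least $n^{-C}$, by (A1)–(A3) and the convexity of $E_k$. Together they imply $\|f-f_0\|_1\le C(n^{-3}+N^2n^{-4})\le n^{-2}$.

Under (A4), first condition on the event that $K=K_0$ and the intervals contain the true ones. ∎

*Proof of Theorem 7.3.* We use the testing argument of Ghosal et al. (2000). Fix a small $\eta>0$, put $\epsilon_n=n^{-1/2+\eta}$, and consider the test $\mathbf 1\{\|\mathbb P_n-F_0\|_*>\epsilon_n\}$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), its type I error and its type II error on $\{\|F-F_0\|_*>2\epsilon_n\}$ are at most
$$\alpha_n=8(n+1)^{m+1}\exp(-n^{2\eta}/32).$$

The prior average of $f^{\otimes n}$ over $U_n$ is within $1/n$ of $f_0^{\otimes n}$ in $L_1$. So with probability at least $1-2/n$, the integrated likelihood ratio is at least $\Pi(U_n)/2$. Fubini's theorem and Lemma D.2 give
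$$\mathbb E_0\,\Pi_n(\|F-F_0\|_*>2\epsilon_n)\le\alpha_n+\frac2n+\frac{2\alpha_n}{\Pi(U_n)}\longrightarrow0 .$$

On the complementary set, Lemma D.1 gives $|\nu-\nu_0|\le C\epsilon_n^{1-\eta}$. By (9), replacing $\nu$ with $\nu_0$ changes each component by at most $C\epsilon_n^{1-\eta}$, and
$$\|T^{\nu_0}(H-H_0)\|_*\le C\epsilon_n^{1-\eta}.\tag{10}$$

(i) Choose $b_1\in(\max(b,0),\omega_k)$. Theorem 6.1 with $\chi=0$, together with (10) and $w_{k0}>0$, gives $\ell_k\le C\epsilon_n^{(1-\eta)b_1}$. For small $\eta$ and large $n$, this is at most $n^{-b/2}$.

(ii) Use Theorem 6.2 in place of Theorem 6.1.

(iii) Round the endpoints of the fitted intervals outward to a grid of mesh $(d'-d)/5$. The rounded intervals have lengths less than $d'$ and gaps greater than $d$. So each meets at most one true interval, and each true interval meets at most one of them.

The connected components of the union of the true and rounded intervals therefore form one of finitely many systems of disjoint intervals. Each member of such a system contains at most one true and at most one fitted interval. Apply Theorem 6.1 and (10) to each system, with scale range $S$. On every member, the true and fitted weighted components differ by at most $Cn^{-c}$.

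All weights are at least $\underline w$, so for large $n$ each member contains exactly one interval of each kind. Hence $K=K_0$, the matching preserves the left-to-right order, and $\max_k\ell_k\le Cn^{-c}$. Decreasing $c$ completes the proof. ∎
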